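# Globally Near-Optimal Decisions for Arbitrary Desired Regions in Rehearsal Learning with a Gaussian Influence Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning addresses the AUF (avoiding undesired future) problem by seeking an alteration that maximizes the probability of a desired outcome. Global guarantees for this task have relied on convex desired regions and linear mechanisms. We remove both requirements. We assume that alterations range over a box and enter the system linearly through a known Gaussian channel, and that the rest of the system, which is arbitrary, can be simulated. Let $\kappa$ be the Shannon capacity of the channel. For every measurable desired region, our randomized algorithm comes within $\varepsilon$ of the global maximum in time $\exp(O(\kappa^2/\varepsilon^2))$ times a polynomial in the number of variables and $1/\varepsilon$. For fixed $\varepsilon$, this is quasi-polynomial in the overlap coefficient between the altered and observational distributions. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal up to a constant factor, even for linear models. For convex sets of effects of radius $R$ in $\mathbb R^k$, given by a projection oracle, we determine the exponent unconditionally: it is $\Theta(k\log(1+R^4/(k\varepsilon^2)))$ for $k\ge2$ and $\varepsilon\le1/20$.

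## 1. Introduction

A prediction that something will go wrong is most useful when it can be acted upon. Zhou (2022) calls the resulting task *avoiding undesired future* (AUF): having observed a context $\mathbf x$, alter some variables so that the outcome $\mathbf Y$ falls in a desired region $\mathcal S$. Consider a power network whose operator foresees an overload and can make small adjustments to thousands of set points. Whether the network then remains stable is decided by a nonlinear simulator. The safe states need not form a convex set, and the probability of success may have many local maxima.

Rehearsal learning (Qin et al., 2023) provides models for such decisions. Du et al. (2025) asked when, and how, the alteration with the largest AUF probability can be found. They gave an answer for linear Gaussian models under the CARE condition, which requires $\mathcal S$ to be a rectangle aligned with the noise covariance. The AUF probability is then log-concave. By Prékopa (1973), it is in fact log-concave for every convex region.

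Beyond this setting, we know of no global guarantee that avoids exhaustive search. Replacing $\mathcal S$ by an inner rectangle changes the objective. Methods for nonlinear systems run gradient search on a surrogate (Qin et al., 2025; Tao et al., 2026; Du et al., 2026). A grid takes time exponential in the dimension, and for general smooth objectives such a cost is unavoidable (Nemirovski & Yudin, 1983).

We show that tractability can come from the way decisions enter the system, whatever the shape of $\mathcal S$. Suppose that they enter linearly and are mixed with Gaussian noise. This step is a communication channel, and we call its capacity $\kappa$ the *influence capacity*. The dimension can then be replaced by $\kappa^2/\varepsilon^2$ in the exponent of the running time (Tab. 1). Moreover, $\kappa$ is at most the logarithm of the overlap coefficient used in learning from observational data. Thus a standard condition for *estimating* the AUF probability also controls the cost of *maximizing* it.

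*Table 1. Guarantees for maximizing the AUF probability over a box.*

| Work | Desired region | Mechanisms | Guarantee |
|---|---|---|---|
| Du et al. (2025) | CARE rectangle | linear Gaussian | global optimum |
| Prékopa (1973) | convex | linear, log-concave noise | log-concave objective |
| Tao et al.; Du et al. (2026) | convex polytope | nonlinear | gradient search on a surrogate |
| Thm. 3.6 | any measurable set | arbitrary after a Gaussian channel | $\varepsilon$-optimal in time $\mathrm{poly}\cdot e^{O(\kappa^2/\varepsilon^2)}$ |

Given a known Gaussian channel and a simulator for the rest of the system, our contributions are the following.

1. We find globally $\varepsilon$-optimal alterations in a box, for every desired region, in time $\mathrm{poly}\cdot\exp(O(\kappa^2/\varepsilon^2))$.
2. We prove that this exponent is optimal up to a constant factor under randomized Gap-ETH.
3. For convex sets of effects given by a projection oracle, we prove unconditional upper and lower bounds with matching exponents, for all radii, all dimensions $k\ge2$ and all $\varepsilon\le1/20$.
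4. We extend the algorithm to discrete alterations, with a radius in place of the capacity, and to feedback rules whose gains are dominated by a fixed channel.

## 2. Preliminaries and problem setup

Fix the context $\mathbf x$ and the set of $m$ variables to be altered. After rescaling, an alteration is a vector $z\in[-1,1]^m$. We consider models in which the outcome under $Rh(z)$, the operation that performs the alteration, is

$$
\mathbf Y=G(W,\eta),\qquad W=Bz+\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_k). \tag{1}
$$

The matrix $B\in\mathbb R^{k\times m}$ is known and nonzero. The map $G$ is measurable, and $\eta$ is independent noise with any distribution. We call $z\mapsto W$ the *influence channel*.

The linear Gaussian model of Du et al. (2025) is of this form, with $W$ the centered and whitened outcome. More generally, suppose that each child of an altered variable obeys

$$
V_j=g_j(\text{unaltered parents})+\beta_j^\top z+e_j,
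$$

where the $e_j$ are jointly Gaussian, nondegenerate and independent of the other noise. Whitening the vector $(\beta_j^\top z+e_j)_j$ gives (1). The functions $g_j$, and all other mechanisms and noises, are unrestricted.

For a measurable region $\mathcal S$, define

$$
f(w)=\mathbb P(G(w,\eta)\in\mathcal S),\qquad F(u)=\mathbb E f(u+\xi).
$$

The AUF probability of $z$ is $F(Bz)$, so the problem is

$$
F^\star=\max_{u\in U}F(u),\qquad U=B[-1,1]^m. \tag{2}
$$

We call $U$ the set of *effects* and $R=\max_{u\in U}\|u\|$ its *radius*. A feasible decision is *$\varepsilon$-optimal* if its value is at least $F^\star-\varepsilon$. Throughout, $0<\varepsilon\le1$.

A *rehearsal at $w$* simulates $G(w,\eta)$ with fresh noise and reports whether the result lies in $\mathcal S$. It returns a bit with mean $f(w)$, and it is our only access to $G$ and $\mathcal S$. We also use the Euclidean projection $\Pi_U$. In (2), this is a box-constrained least-squares problem, which is solvable in polynomial time and also returns a corresponding $z$.

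Running times count a rehearsal, a Gaussian draw and a real arithmetic operation as one step each. Logarithms are natural, and $C,c$ denote positive absolute constants.

## 3. Our approach

We first show that a small capacity confines all effects to a neighborhood of a low-dimensional subspace. We then give a randomized ascent that finds a near-global maximum from a nearby start, with a success probability that does not depend on the dimension. All proofs are in Appx. A.

### 3.1. Influence capacity for the AUF problem

**Definition 3.1 (Influence capacity).** The influence capacity is
$$\kappa=\sup\ \mathcal I(z;Bz+\xi),$$
where $\mathcal I$ is mutual information and the supremum is over all distributions of $z$ on $[-1,1]^m$.

Let $\mu_z=\mathcal N(Bz,\mathbf I)$, and let $Q$ be any distribution of $W$, for example the observational one. Its *overlap coefficient* is
$$\Gamma=\sup_z\mathbb E_Q[(d\mu_z/dQ)^2].$$

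**Proposition 3.2.** *For every $Q$, we have $\kappa\le\sup_z\mathrm{KL}(\mu_z\|Q)\le\log\Gamma$. Moreover, $\kappa\le R^2/2$ and $\log(1+R)\le\kappa+2$.*

The capacity can be much smaller than both the dimension and $R^2$. For example, take one variable with an effect of size $L$, and any number of others whose joint effect has norm at most one. Then $\kappa\le\frac12\log(1+L^2)+2$.

We do not need to compute $\kappa$. We use instead the semidefinite program

$$
\min_{P,\,d}\ \operatorname{tr}P+\sum_{i=1}^m d_i\quad\text{s.t.}\quad 0\preceq P\preceq\mathbf I_k,\quad B^\top(\mathbf I-P)B\preceq\operatorname{Diag}(d). \tag{3}
$$

**Theorem 3.3.** *The value of (3) is at most $14\kappa$. Consequently, a subspace of dimension $O(\kappa)$ that is within distance $O(\sqrt\kappa)$ of every effect can be computed in polynomial time.*

Searching this subspace is not enough, since $F$ can change from nearly zero to nearly one over a distance of order $\sqrt\kappa$. The next subsection handles the remaining directions.

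### 3.2. Guessed-gradient ascent for addressing the AUF problem

The main observation is that the gradient at an *unknown* point can be guessed. We split the noise $\xi$ into a small part and a large part, freeze the small part, and average over the large one.

**Procedure** $\mathrm{Guess}(a,\sigma)$, for $a\in\mathbb R^k$ and $0<\sigma\le1/2$:

1. Set $s=\sqrt{1-\sigma^2}$ and $N=\lceil k/\sigma^2\rceil$. Draw $x\sim\mathcal N(a,\sigma^2\mathbf I)$.
2. For $i=1,\dots,N$, draw $\xi_i\sim\mathcal N(0,\mathbf I)$ and rehearse at $x+s\xi_i$, obtaining a bit $y_i$.
3. Return $\frac1{Ns}\sum_i(y_i-\frac12)\xi_i$.

**Lemma 3.4.** *For every measurable $f:\mathbb R^k\to[0,1]$, all $a,u\in\mathbb R^k$ and $0<\sigma\le1/2$,*
$$
\mathbb P\big(\|\mathrm{Guess}(a,\sigma)-\nabla F(u)\|\le2\sigma\big)\ \ge\ \tfrac14\exp\big(-\|u-a\|^2/\sigma^2\big).
$$

The point $x$ is at distance about $\sigma\sqrt k$ from $a$, yet $k$ does not appear in the bound. The reason is that the Hessian of a Gaussian average of a bounded function is bounded in *Frobenius* norm.

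To use the lemma, let $u$ be a global maximizer of $F(\cdot)-\frac\lambda2\|\cdot-a\|^2$ over $U$. It satisfies $u=\Pi_U(a+\nabla F(u)/\lambda)$, so a successful guess of its gradient moves us close to it. Alg. 1 repeats this with an increasing penalty. Its early steps are long, which lets it leave local maxima.

**Algorithm 1** $\mathrm{Ascent}(a_0,r,\varepsilon)$

1. Set $\lambda_0=\varepsilon/(2r^2)$ and $j=0$.
2. While $\lambda_j<2$:
   - set $\sigma_j=(2^{-j}\varepsilon\lambda_j/64)^{1/2}$;
   - set $a_{j+1}=\Pi_U\big(a_j+\mathrm{Guess}(a_j,\sigma_j)/\lambda_j\big)$;
   - set $\lambda_{j+1}=4\lambda_j$ and increase $j$ by one.
3. Return $\Pi_U\big(a_j+\mathrm{Guess}(a_j,\sqrt{\varepsilon/32})\big)$.

**Theorem 3.5.** *Let $U\subset\mathbb R^k$ be any nonempty compact convex set, and suppose that some maximizer of $F$ on $U$ is within distance $r$ of $a_0$. Then Alg. 1 returns an $\varepsilon$-optimal point with probability at least*
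$$\tfrac14\exp(-320\,r^4/\varepsilon^2).$$
*For every $a_0$, it uses $O(1+\log(1+r^2/\varepsilon))$ projections and $O(k/\varepsilon+kr^2/\varepsilon^2)$ rehearsals.*

Thm. 3.3 supplies starting points with $r^2=O(\kappa)$.

**Algorithm 2** Selecting a near-optimal alteration

1. Find a feasible $(P,d)$ for (3) whose value $\tau$ is at most twice the optimum.
2. Let $v_1,\dots,v_n$ be orthonormal eigenvectors spanning the eigenspaces of $P$ with eigenvalues at least $1/2$. Set $w_i=\|B^\top v_i\|_1$.
3. Set $p=\frac14\exp(-1280\tau^2/\varepsilon^2)\prod_i(1+w_i)^{-1}$ and $M=\lceil3/p\rceil$.
4. Repeat $M$ times: draw independent $t_i$ uniformly from $[-w_i-1,w_i+1]$, and run $\mathrm{Ascent}(\sum_it_iv_i,\sqrt{2\tau},\varepsilon)$.
5. Estimate $F$ at each output with $\lceil2\varepsilon^{-2}\log(40M)\rceil$ rehearsals, and return the alteration with the best estimate.

**Theorem 3.6 (Main theorem).** *In model (1), for every measurable $G$ and $\mathcal S$, Alg. 2 run with accuracy $\varepsilon/2$ returns an $\varepsilon$-optimal alteration in $[-1,1]^m$ with probability at least $0.9$. It solves one semidefinite program and uses at most*
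$$
Ck\varepsilon^{-2}\exp(C\kappa^2/\varepsilon^2)
$$
*rehearsals and projections. Its running time is $\mathrm{poly}(k,m,1/\varepsilon)\exp(C\kappa^2/\varepsilon^2)$.*

Combining this with Prop. 3.2 gives the following bound.

**Corollary 3.7.** *If some distribution $Q$ has overlap coefficient $\Gamma$, the running time is at most $\mathrm{poly}(k,m,1/\varepsilon)\,\Gamma^{C\varepsilon^{-2}\log\Gamma}$. The algorithm needs neither $Q$ nor $\Gamma$.*

### 3.3. AUF scenarios beyond boxes and fixed gains

Joint constraints, such as a shared budget, lead to other convex sets of effects. Define

$$
L(k,R,\varepsilon)=k\log\Big(1+\frac{R^4}{k\varepsilon^2}\Big).
$$

**Theorem 3.8 (Convex sets).** *Let $U$ be a nonempty compact convex subset of the centered ball of known radius $R$ in $\mathbb R^k$, given by a projection oracle. An $\varepsilon$-optimal point can be found with probability at least $0.9$ using $Ck\varepsilon^{-2}\exp(CL(k,R,\varepsilon))$ rehearsals and projections.*

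The exponent never exceeds $CR^4/\varepsilon^2$. It is therefore $o(k)$ whenever $R=o(\sqrt\varepsilon\,k^{1/4})$.

Many alterations are switches or have only a few settings. The feasible set is then non-convex as well.

**Theorem 3.9 (Discrete alterations).** *Let $A_1,\dots,A_m\subset[-1,1]$ be nonempty finite sets, and let $R$ be the radius of $B[-1,1]^m$. With probability at least $0.9$, one can find $z\in\prod_iA_i$ whose AUF probability is within $\varepsilon$ of the maximum over this product, in time $\mathrm{poly}(k,\sum_i|A_i|,1/\varepsilon)\exp(CR^4/\varepsilon^2)$.*

Finally, the gain of an alteration may depend on the state. Consider variables generated in order by

$$
V_j=g_j\big(V_{<j},\ \phi_j(V_{<j})^\top z+\xi_j,\ \eta_j\big), \tag{4}
$$

with known measurable $g_j,\phi_j$, standard normal $\xi_j$, and all noises independent. The outcome is a function of the $V_j$. This covers interactions between alterations and other variables. It also covers sequential decisions in which $z$ parametrizes a feedback rule that is linear in given features and executed with Gaussian noise.

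**Proposition 3.10 (Feedback).** *Suppose that a known matrix $B$ satisfies $\sum_j\phi_j(v_{<j})\phi_j(v_{<j})^\top\preceq B^\top B$ for all $v$. Then there is a model of the form (1), with this $B$, that has the same outcome distribution as (4) for every $z$. One rehearsal in it costs one pass through (4) and polynomially many further steps.*

Thms. 3.6, 3.8 and 3.9 therefore apply to (4), with the capacity and radius of the dominating matrix $B$.

## 4. Matching lower bounds

The exponent is quadratic in the capacity because the objective can hide a quadratic optimization problem in about $R^4/\varepsilon^2$ variables. Both lower bounds use the complement of a ball as the desired region.

Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) is the following hypothesis. For suitable constants, no randomized algorithm running in time $2^{cN}$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a constant fraction of the clauses.

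**Theorem 4.1.** *Assume randomized Gap-ETH. There are $c,\varepsilon_0>0$ such that no randomized algorithm finds an $\varepsilon$-optimal alteration in $[-1,1]^m$ with probability $2/3$ in time*
$$\mathrm{poly}(\text{input size},1/\varepsilon)\exp(cR^4/\varepsilon^2),$$
*even when $\mathbf Y=Bz+\xi$ and $\mathcal S=\{y:\|y\|^2\ge t\}$ are given explicitly. This remains true if $\varepsilon$ is fixed to any value in $(0,\varepsilon_0]$. It also remains true if instead $\varepsilon$ varies and $R\le1$.*

Since $\kappa\le R^2/2$, the exponent in Thm. 3.6 is optimal up to a constant factor. The same holds for Cor. 3.7, because $Q=\mathcal N(0,\mathbf I)$ has $\log\Gamma=R^2$. These instances can also be written with the scalar outcome $\|W\|^2$ and the interval $[t,\infty)$. Once mechanisms are nonlinear, a convex desired region therefore does not help.

For projection oracles, no hypothesis is needed.

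**Theorem 4.2.** *Let $k\ge2$, $R>0$ and $\varepsilon\le1/20$. There is a desired region for the model $\mathbf Y=u+\xi$ with the following property. Any randomized algorithm that finds an $\varepsilon$-optimal point with probability $2/3$, for every nonempty compact convex $U$ in the centered ball of radius $R$, makes at least*
$$c\exp(cL(k,R,\varepsilon))-1$$
*projection queries in the worst case. This holds even if the algorithm knows $F$ exactly.*

## 5. Discussion

Our results concern worst-case complexity, and we have not optimized the constants. For a convex region in a linear Gaussian model, convex optimization remains preferable because it does not need a small capacity. We take the set of altered variables as given, and our proofs use the Gaussian noise in the channel.

The simulator may be learned. Suppose that $B$ is known and that $\hat f:\mathbb R^k\to[0,1]$ satisfies $\mathbb E_Q(\hat f-f)^2\le\delta^2$. By Cauchy–Schwarz, replacing $f$ by $\hat f$ changes each AUF probability by at most $\delta\sqrt\Gamma$. Alg. 2 applied to $\hat f$ then returns an $(\varepsilon+2\delta\sqrt\Gamma)$-optimal alteration for the true system.

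The domination in Prop. 3.10 cannot be replaced by a bound on the capacity of (4) itself. Let the system draw a uniform edge $\{i,j\}$ of a graph and output $Y=z_i-z_j+\xi$, with $\mathcal S=\{|y|>2\}$. Its capacity is at most $2$. The function $t\mapsto\mathbb P(|t+\xi|>2)$ is even and convex on $[-2,2]$, so $F^\star$ is a fixed increasing affine function of the maximum cut fraction. That fraction is NP-hard to approximate within a small constant (Håstad, 2001).

## 6. Related work

**Rehearsal learning.** Qin et al. (2023) introduced structural rehearsal models, and Du et al. (2025) posed the question studied here. Later work learns nonlinear systems with generative models or kernels (Qin et al., 2025; Tao et al., 2026; Du et al., 2026). Its focus is on identifying and estimating the objective, whereas ours is on the subsequent optimization. The capacity from actions to states has been studied as *empowerment* (Klyubin et al., 2005). Overlap coefficients are standard in offline reinforcement learning (Chen & Jiang, 2019).

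**Gaussian smoothing and approximation schemes.** The estimator inside Guess is the usual smoothing gradient, which for non-convex objectives yields stationarity guarantees (Nesterov & Spokoiny, 2017). Global analyses impose structure on the landscape (Hazan et al., 2016; Yi et al., 2026). Closer in spirit are the $\exp(\tilde O(\varepsilon^{-2}))$ schemes for dense quadratic problems (Frieze & Kannan, 1999) and Eldan's (2018) use of the complexity of a set of gradients. To our knowledge, Thms. 3.5 and 3.6 are the first global guarantees for smoothings of arbitrary bounded functions with polynomial dependence on the dimension and an optimal exponent.

**Borrowed techniques.** The change of measure in Lemma 3.4 resembles the proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Thm. 3.3 combines the sign rounding of Nesterov (1998) with the bound for worst-case uncorrelated noise of Hassibi and Hochwald (2003). Other capacity bounds for amplitude-constrained channels appear in Dytso et al. (2017). Thm. 3.9 uses the second-moment method of Ingster and Suslina (2003). The simulation in Prop. 3.10 follows the idea behind adaptive composition of Gaussian mechanisms (Smith & Thakurta, 2022). Hiding a vertex outside a ball, as in Thm. 4.2, is a classical device in oracle lower bounds (see Brieden et al., 2001).

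## 7. Conclusion

When alterations in a box enter a simulable system through a known Gaussian channel, near-optimal decisions require no condition on the desired region or the later mechanisms. Their cost is exponential in $\kappa^2/\varepsilon^2$ and otherwise polynomial. Under randomized Gap-ETH, this exponent is the right one. We leave open the corresponding exponent for non-Gaussian channels, and whether the capacity can replace the radius for discrete alterations.

## A. Proofs

### A.1. Proof of Proposition 3.2

For any distribution of $z$,
$$\mathcal I(z;W)=\mathbb E\,\mathrm{KL}(\mu_z\|Q)-\mathrm{KL}(\mathrm{Law}(W)\|Q)\le\sup_z\mathrm{KL}(\mu_z\|Q),$$
where we may assume that the right side is finite. Jensen's inequality bounds it by $\log\Gamma$. Taking $Q=\mathcal N(0,\mathbf I)$ gives $\kappa\le R^2/2$.

Choose $z_0$ with $\|Bz_0\|=R$, and let $z$ be uniform on the segment $[-z_0,z_0]$. The component of $W$ along $Bz_0$ has differential entropy at least $\log(2R)$. Hence $\kappa\ge\log(2R)-\frac12\log(2\pi e)$, so $1+R\le(1+\sqrt{\pi e/2})e^\kappa\le e^{\kappa+2}$. ∎

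### A.2. Proof of Theorem 3.3

Let $\mathcal E$ be the set of positive semidefinite $m\times m$ matrices with unit diagonal. Semidefinite duality gives, for symmetric $H$,

$$
\min\Big\{\sum_id_i:H\preceq\operatorname{Diag}(d)\Big\}=\max_{X\in\mathcal E}\operatorname{tr}(HX). \tag{5}
$$

Put $\alpha=2/\pi$ and $\beta=1-\alpha$, so that $\alpha>\beta$. Let $X\in\mathcal E$ maximize $\log\det(\mathbf I+\beta BXB^\top)$, and set
$$\Lambda=BXB^\top,\qquad P=\beta\Lambda(\mathbf I+\beta\Lambda)^{-1}.$$
Then $0\preceq P\preceq\mathbf I$.

**Bounding $\operatorname{tr}P$.** Draw $h\sim\mathcal N(0,\mathbf I_m)$ and let $z=\operatorname{sign}(X^{1/2}h)$. The rows of $X^{1/2}$ are unit vectors, so $\mathbb E[zh^\top]=\sqrt\alpha X^{1/2}$. Therefore $z-\sqrt\alpha X^{1/2}h$ is uncorrelated with $h$, and each of its coordinates has variance $\beta$. It follows that

$$
\mathbb E[zz^\top]=\alpha X+\beta X'\quad\text{for some }X'\in\mathcal E. \tag{6}
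$$

With $\Lambda'=BX'B^\top$, the vector $W=Bz+\xi$ has covariance $\Sigma=\mathbf I+\alpha\Lambda+\beta\Lambda'$.

The residual of the linear regression of $h$ on $W$ has covariance $\mathbf I-\alpha X^{1/2}B^\top\Sigma^{-1}BX^{1/2}$. The determinant of this matrix is $\det(\mathbf I+\beta\Lambda')/\det\Sigma$. The conditional entropy of $h$ given $W$ is at most the entropy of a Gaussian with this covariance. By data processing,

$$
\kappa\ge\mathcal I(h;W)\ge\frac12\log\frac{\det\Sigma}{\det(\mathbf I+\beta\Lambda')}\ge\frac12\log\frac{\det(\mathbf I+\alpha\Lambda)}{\det(\mathbf I+\beta\Lambda)}.
$$

The last step uses $\Lambda'\succeq0$ in the numerator and the optimality of $X$ in the denominator.

Let $\lambda$ be an eigenvalue of $\Lambda$, and let $p=\beta\lambda/(1+\beta\lambda)\in[0,1]$ be the corresponding eigenvalue of $P$. By convexity,
$$\frac{1+\alpha\lambda}{1+\beta\lambda}=1+\Big(\frac\alpha\beta-1\Big)p\ge\Big(\frac\alpha\beta\Big)^p.$$
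Thus $\kappa\ge\frac12\log(\alpha/\beta)\operatorname{tr}P\ge0.28\operatorname{tr}P$.

**Bounding $\sum_id_i$.** We have $\mathbf I-P=(\mathbf I+\beta\Lambda)^{-1}$. First-order optimality of $X$ therefore says that, for all $X''\in\mathcal E$,
$$\beta\operatorname{tr}\big(B^\top(\mathbf I-P)BX''\big)\le\beta\operatorname{tr}\big((\mathbf I-P)\Lambda\big)=\operatorname{tr}P.$$
By (5), there is a feasible $d$ with $\sum_id_i\le\operatorname{tr}P/\beta$. The value of (3) is at most $(1+1/\beta)\kappa/0.28\le14\kappa$.

**The subspace.** Take any feasible $(P,d)$, and note that $d\ge0$. Let $\mathcal V$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\mathbf I-\Pi_{\mathcal V}\preceq2(\mathbf I-P)$. Hence, for all $z\in[-1,1]^m$,

$$
\dim\mathcal V\le2\operatorname{tr}P,\qquad\|Bz-\Pi_{\mathcal V}Bz\|^2\le2\sum_id_i. \tag{7}
$$

Solving (3) within a factor of two completes the proof. ∎

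### A.3. Proof of Lemma 3.4

Let $F_s(x)=\mathbb Ef(x+s\xi)$. Differentiating the Gaussian density gives

$$
\nabla F_s(x)=\frac1s\,\mathbb E\big[(f(x+s\xi)-\tfrac12)\xi\big],\qquad\nabla^2F_s(x)=\frac1{s^2}\,\mathbb E\big[(f(x+s\xi)-\tfrac12)(\xi\xi^\top-\mathbf I)\big].
$$

For symmetric $H$, we have $\operatorname{Var}(\xi^\top H\xi)=2\|H\|_F^2$. Since $|f-\frac12|\le\frac12$, Cauchy–Schwarz yields

$$
\|\nabla^2F_s(x)\|_F\le\frac1{\sqrt2\,s^2}. \tag{8}
$$

First suppose that $a=u$. Since $\sigma^2+s^2=1$, we have $\mathbb E\nabla F_s(x)=\nabla F(u)$. Apply the Gaussian Poincaré inequality to each coordinate of $\nabla F_s$ and sum. Using (8) and $s^2\ge3/4$,
$$\mathbb E\|\nabla F_s(x)-\nabla F(u)\|^2\le\frac{\sigma^2}{2s^4}\le\frac89\sigma^2.$$

Given $x$, the output of Guess is unbiased for $\nabla F_s(x)$, with mean squared error at most $k/(4s^2N)\le\sigma^2/3$. Its total mean squared error is thus at most $2\sigma^2$. By Markov's inequality, the event $\mathcal A$ in the lemma has probability at least $1/2$.

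For general $a$, only the law of $x$ changes. The density $\ell$ of $\mathcal N(u,\sigma^2\mathbf I)$ with respect to $\mathcal N(a,\sigma^2\mathbf I)$ satisfies $\mathbb E_a\ell^2=\exp(\|u-a\|^2/\sigma^2)$. Therefore
$$\tfrac14\le(\mathbb E_a[\ell\,\mathbf 1_{\mathcal A}])^2\le\exp(\|u-a\|^2/\sigma^2)\,\mathbb P_a(\mathcal A).\qquad∎$$

### A.4. Proof of Theorem 3.5

Let $J$ be the number of iterations of the loop, and put $t=r^2/\varepsilon$. For $j<J$ we have $\sigma_j^2\le1/32$, so Lemma 3.4 applies. For $j\le J$, define

$$
E_j=\min_{u\in U}\Big\{F^\star-F(u)+\frac{\lambda_j}2\|u-a_j\|^2\Big\},
$$

and let $u_j$ be a minimizer. The assumption on $a_0$ gives $E_0\le\varepsilon/4$. Since $U$ is convex, first-order optimality gives
$$u_j=\Pi_U\big(a_j+\nabla F(u_j)/\lambda_j\big).$$

**Progress of the loop.** Call iteration $j$ *successful* if its guess is within $2\sigma_j$ of $\nabla F(u_j)$. In that case $\|a_{j+1}-u_j\|\le2\sigma_j/\lambda_j$, because projections are non-expansive. Substituting $u_j$ in the definition of $E_{j+1}$,
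$$E_{j+1}\le F^\star-F(u_j)+\frac{4\lambda_j}2\cdot\frac{4\sigma_j^2}{\lambda_j^2}\le E_j+2^{-j}\frac\varepsilon8.$$

If all iterations before $j$ are successful, then $E_j\le\varepsilon/2$. Since $F(u_j)\le F^\star$, this implies $\|u_j-a_j\|^2\le\varepsilon/\lambda_j$. By Lemma 3.4, iteration $j$ is then successful with conditional probability at least
$$\tfrac14\exp\Big(-\frac{\varepsilon}{\lambda_j\sigma_j^2}\Big)=\tfrac14\exp(-256\cdot8^{-j}t^2).$$

If $J\ge1$, then $t>1/4$ and $\lambda_J<8$, so $4^J<16t\le e^{23t^2}$. For every $J$, all iterations are therefore successful with probability at least
$$4^{-J}e^{-293t^2}\ge e^{-320t^2}.$$

**The last step.** Condition on this event. Write $a=a_J$, let $v$ be the last guess, and put $\delta=\|v-\nabla F(a)\|$. By Lemma 3.4, $\delta^2\le\varepsilon/8$ with probability at least $1/4$. By (8) with $s=1$, for every $u$,

$$
|F(u)-F(a)-v^\top(u-a)|\le\delta\|u-a\|+\frac{\|u-a\|^2}{2\sqrt2}\le\frac12\|u-a\|^2+2\delta^2.
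$$

The output $\hat u=\Pi_U(a+v)$ maximizes $v^\top(u-a)-\frac12\|u-a\|^2$ on $U$. Applying the last display at $\hat u$ and at $u_J$,

$$
\begin{aligned}
F(\hat u)&\ge F(a)+v^\top(u_J-a)-\tfrac12\|u_J-a\|^2-2\delta^2\\
&\ge F(u_J)-\|u_J-a\|^2-4\delta^2\\
&\ge F^\star-E_J-4\delta^2\ \ge\ F^\star-\varepsilon.
\end{aligned}
$$

The third inequality uses $\lambda_J\ge2$.

**Cost.** There are $J+1$ projections, and $4^J\le1+16t$. Since $\sigma_j^2=2^j\varepsilon^2/(128r^2)$, the numbers of rehearsals in the loop sum to $O(kr^2/\varepsilon^2)$. The last step uses $O(k/\varepsilon)$ more. ∎

### A.5. Proofs of Theorems 3.6 and 3.8

**Repetition and selection.** Suppose that one run returns a feasible point, which is $\varepsilon'$-optimal with probability at least $p$. Among $M=\lceil3/p\rceil$ independent runs, one succeeds except with probability $e^{-3}<0.05$. By Hoeffding's inequality, $\lceil2\varepsilon^{-2}\log(40M)\rceil$ rehearsals per output estimate all values within $\varepsilon/2$, except with probability $0.05$. The selected point is thus $(\varepsilon'+\varepsilon)$-optimal with probability at least $0.9$. Rescaling $\varepsilon$ affects only constants.

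**Theorem 3.6.** Fix a maximizer $u^\star$. We have $w_i=\max_{u\in U}|v_i^\top u|\le R$. With probability $\prod_i(1+w_i)^{-1}$, every $t_i$ is within distance one of $v_i^\top u^\star$. On this event, (7) gives
$$\Big\|\sum_it_iv_i-u^\star\Big\|^2\le n+2\sum_id_i\le2\tau.$$
By Thm. 3.5, each run succeeds with probability at least the value $p$ in Alg. 2.

Thm. 3.3 gives $\tau\le28\kappa$, and hence $n\le56\kappa$. By Prop. 3.2,
$$\log(1/p)\le\log4+1280\tau^2/\varepsilon^2+56\kappa(\kappa+2)\le C(1+\kappa^2/\varepsilon^2).$$
A run costs $O(k\varepsilon^{-2}(1+\kappa))$ rehearsals and projections. Repetition and selection finish the proof. ∎

**Theorem 3.8.** If $R^4\le k\varepsilon^2$, use $a_0=0$ and $r=R$. The exponent in Thm. 3.5 is $320R^4/\varepsilon^2\le CL(k,R,\varepsilon)$, since $\log(1+x)\ge x\log2$ on $[0,1]$.

Otherwise, let $r=(k\varepsilon^2)^{1/4}<R$ and draw $a_0$ uniformly from the centered ball of radius $2R$. It is within distance $r$ of a fixed maximizer with probability $(r/2R)^k$. A run then succeeds with probability at least
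$$\tfrac14(r/2R)^ke^{-320k}\ge\tfrac14e^{-CL(k,R,\varepsilon)}.$$
In both cases, apply repetition and selection. ∎

### A.6. Proof of Theorem 3.9

We may assume $\varepsilon\le1/2$. Identity (6) holds for every $X\in\mathcal E$, and it gives $R^2\ge\alpha\operatorname{tr}(B^\top BX)$. By (5), we can compute $d$ such that
$$B^\top B\preceq\operatorname{Diag}(d),\qquad R^2\le T:=\sum_id_i\le2R^2.$$

**Reduction to small boxes.** Put $\theta=\varepsilon^2/T$, and divide the $i$-th copy of $[-1,1]$ into $n_i=\max\{1,\lceil\sqrt{d_i/\theta}\rceil\}$ equal intervals. Then $\log n_i\le d_i/\theta$, so there are at most $\exp(T^2/\varepsilon^2)$ product cells.

Discard intervals that miss $A_i$, and shrink each remaining interval to the convex hull of its points in $A_i$. Choose a cell uniformly, and run $\mathrm{Ascent}(0,\sqrt T,\varepsilon)$ on its image under $B$. With probability at least $\frac14\exp(-321T^2/\varepsilon^2)$, the cell contains a discrete optimum and the returned $z$ has value at least the discrete optimum minus $\varepsilon$.

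**Rounding.** Round each $z_i$ independently and without bias to an endpoint of its interval. The result $z'$ is feasible. Write $z'-z=D\zeta$, where $D=\operatorname{Diag}(1/n_i)$. The $\zeta_i$ are independent and centered, and each lies in an interval of length two. By Hoeffding's lemma, $\mathbb Ee^{y^\top\zeta}\le e^{\|y\|^2/2}$ for all $y$.

The matrix $H=DB^\top BD$ satisfies $0\preceq H\preceq\theta\mathbf I$ and $\operatorname{tr}H\le T$. Hence $\operatorname{tr}H^2\le\varepsilon^2$.

Let $\chi^2$ be the chi-squared divergence of the mixture $\mathbb E\mu_{z'}$ from $\mu_z$. With $\zeta'$ an independent copy of $\zeta$, and $g$ an independent standard Gaussian vector,

$$
1+\chi^2=\mathbb Ee^{\zeta^\top H\zeta'}\le\mathbb Ee^{\|H\zeta'\|^2/2}=\mathbb Ee^{g^\top H\zeta'}\le\mathbb Ee^{\|Hg\|^2/2}=\det(\mathbf I-H^2)^{-1/2}.
$$

The right side is at most $(1-\varepsilon^2)^{-1/2}\le1+\varepsilon^2$. By Cauchy–Schwarz,
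$$\mathbb EF(Bz')\ge F(Bz)-\tfrac12\sqrt{\chi^2}\ge F(Bz)-\varepsilon/2.$$
Since $0\le F\le1$, we have $F(Bz')\ge F(Bz)-\varepsilon$ with probability at least $\varepsilon/2$.

One run is thus $2\varepsilon$-optimal with probability at least $\frac\varepsilon8\exp(-321T^2/\varepsilon^2)$. Repetition and selection finish the proof. ∎

### A.7. Proof of Proposition 3.10

Given $W$, set $K_0=B^\top B$ and $s_0=B^\top W$. At step $j$, write $\phi=\phi_j(V_{<j})$ and $K=K_{j-1}$. Let $K^+$ be the pseudoinverse. Draw a fresh standard normal $\zeta_j$, and set

$$
t_j=\phi^\top K^+s_{j-1}+\sqrt{1-\phi^\top K^+\phi}\ \zeta_j,\qquad V_j=g_j(V_{<j},t_j,\eta_j),
$$
$$
K_j=K-\phi\phi^\top,\qquad s_j=s_{j-1}-\phi t_j.
$$

The domination assumption gives $\phi\phi^\top\preceq K$. Hence $\phi$ is in the range of $K$ and $\phi^\top K^+\phi\le1$. The construction does not use $z$.

We claim that, conditionally on $(t_i,\eta_i)_{i\le j}$, the vector $s_j$ has law $\mathcal N(K_jz,K_j)$. This holds for $j=0$. Assume it for $j-1$, and condition on the history up to that step. Then $(s_{j-1},t_j)$ is jointly Gaussian, with
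$$t_j\sim\mathcal N(\phi^\top z,1),\qquad\operatorname{Cov}(s_{j-1},t_j)=\phi.$$
Therefore $s_j$ is independent of $t_j$, and has mean $K_jz$ and covariance $K_j$. This proves the claim.

Each $t_j$ thus has the conditional law prescribed by (4), so the generated variables have the correct joint distribution. ∎

### A.8. Proofs of Theorems 4.1 and 4.2

For $\xi\sim\mathcal N(0,\mathbf I_n)$ and $\|u\|^2=b$, let $X_b=\|u+\xi\|^2$ and $\psi_t(b)=\mathbb P(X_b\ge t)$. The variable $X_b$ is non-central chi-squared, and $\psi_t$ is non-decreasing.

**Lemma A.1.** *For $0\le b_1<b_2$, there is a $t$ with*
$$\psi_t(b_2)-\psi_t(b_1)\ge\frac1{18}\min\Big\{1,\frac{b_2-b_1}{\sqrt{n+b_2}}\Big\}.$$

*Proof.* Let $h=b_2-b_1$ and $\Delta(t)=\psi_t(b_2)-\psi_t(b_1)\ge0$. The first three cumulants of $X_b$ are $n+b$, $2(n+2b)$ and $8(n+3b)$. Thus $\Delta/h$ is a probability density. Its second moment about $t_0=n+b_1$ is

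$$
s^2=\frac{\mathbb E(X_{b_2}-t_0)^3-\mathbb E(X_{b_1}-t_0)^3}{3h}=8+2n+4b_2+\frac{h^2}3\le11\max\{n+b_2,h^2\}.
$$

By Chebyshev's inequality, it has mass at least $3/4$ in an interval of length $4s$. Hence $\max\Delta\ge3h/(16s)$. The claim follows from $3/(16\sqrt{11})>1/18$. ∎

**Proof of Theorem 4.1.** We use the standard linear-size, gap-preserving reductions from 3SAT to Max-Cut (Papadimitriou & Yannakakis, 1991). Under randomized Gap-ETH, they give constants $0<\gamma_1<\gamma_2\le1$ and $c_0>0$ with the following property. No randomized algorithm running in time $O(e^{c_0n})$ distinguishes multigraphs with $n$ edges and maximum cut at least $\gamma_2n$ from those with maximum cut at most $\gamma_1n$.

Given such a graph, delete its isolated vertices. Use one altered variable per vertex and one outcome per edge, with
$$(Bz)_{\{i,j\}}=\frac{\rho}{2\sqrt n}(z_i-z_j).$$
A convex function on a box attains its maximum at a vertex, so $R^2=\rho^2\,\mathrm{maxcut}/n\le\rho^2$.

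Let $c_1=(\gamma_2-\gamma_1)/30$. Choose the parameters so that
$$\rho^2\le\sqrt n,\qquad\varepsilon\le c_1\rho^2/\sqrt n\le4\varepsilon,$$
with $\rho/(2\sqrt n)$ a power of two. This is possible for any fixed $\varepsilon\le\varepsilon_0:=c_1/4$. It is also possible with $\rho^2\in[1/4,1]$ and a rational $\varepsilon=\Theta(n^{-1/2})$.

Since $18\sqrt2<26$, Lemma A.1 gives a threshold with
$$\psi_t(\gamma_2\rho^2)-\psi_t(\gamma_1\rho^2)\ge\tfrac{30}{26}\,\varepsilon.$$
For $n\ge2$, the densities of the $X_b$ are at most $1/2$, and their distribution functions can be evaluated to inverse-polynomial accuracy in polynomial time. A grid search therefore finds, in polynomial time, a rational $t$ for which this difference exceeds $\varepsilon$.

Take $\mathcal S=\{y:\|y\|^2\ge t\}$. If the maximum cut is at least $\gamma_2n$, every $\varepsilon$-optimal $z$ has $\|Bz\|^2>\gamma_1\rho^2$. If it is at most $\gamma_1n$, no feasible $z$ does. An $\varepsilon$-optimal alteration thus distinguishes the two cases.

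Since $R^4/\varepsilon^2\le16n/c_1^2$, an algorithm as in the theorem would do so in time $\mathrm{poly}(n)\exp(16cn/c_1^2)$. This is a contradiction for small enough $c$. ∎

**Proof of Theorem 4.2.** Put $x=R^4/\varepsilon^2$, $A=30^8$ and $c=1/(64A)$. Write $L=L(k,R,\varepsilon)$, and note that $L\le x$. If $x<2A$, the claimed bound is negative and there is nothing to prove.

Otherwise, let $n=\min\{k,\lfloor x/A\rfloor\}\ge2$ and $\delta=20\varepsilon\sqrt{n+R^2}/R^2$. Then
$$\delta^2=400\Big(\frac nx+\frac\varepsilon{\sqrt x}\Big)\le800\sqrt{n/x}.$$
As $n/x\le1/A$, it follows that $\delta\le30(n/x)^{1/4}\le(n/x)^{1/8}<1$.

Set $\rho^2=(1-\delta)R^2$. Lemma A.1 gives a $t$ with $\psi_t(R^2)-\psi_t(\rho^2)>\varepsilon$. Let $\mathcal S$ consist of the vectors whose first $n$ coordinates have squared norm at least $t$.

Within those coordinates, let $U_0$ be the centered ball of radius $\rho$. For a uniformly random unit vector $\omega\in\mathbb R^n$, let
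$$U_\omega=\operatorname{conv}(U_0\cup\{R\omega\}).$$
Every $\varepsilon$-optimal point of $U_\omega$ has norm greater than $\rho$. Projections onto these sets depend only on the first $n$ coordinates of a query, so we may restrict queries to $\mathbb R^n$.

For $y\ne0$, define the cap
$$\mathcal C(y)=\{\omega:\omega^\top y>\sqrt{1-\delta}\,\|y\|\}.$$
The convex hull of this cap lies in a ball of radius $\sqrt\delta$. By monotonicity of surface area for convex bodies, the cap has probability at most $\delta^{(n-1)/2}$.

If $\omega\notin\mathcal C(y)$, then $U_\omega$ lies in the half-space $\{u:u^\top y\le\rho\|y\|\}$. This has two consequences. The projections of $y$ onto $U_\omega$ and $U_0$ agree. Also, if $\|y\|>\rho$, then $y\notin U_\omega$.

Consider an algorithm making at most $q$ queries. Fix its randomness and run it with the answers for $U_0$. It can succeed on $U_\omega$ only if $\omega$ lies in the cap of one of these queries or of the output. Averaging over $\omega$ and the randomness gives $(q+1)\delta^{(n-1)/2}\ge2/3$, and hence
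$$q+1\ge\tfrac23(x/n)^{n/32}.$$

If $n=k$, then $x/k\ge2$, so $n\log(x/n)\ge L/2$. Otherwise $n\ge x/(2A)$ and $\log(x/n)\ge1$, so $n\log(x/n)\ge L/(2A)$. In both cases, $q+1\ge\frac23e^{cL}\ge ce^{cL}$. ∎
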